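\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\mT}{^{-\mathrm{T}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Optimality of Iterated Napoleon Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two outer Napoleon transformations carry a triangle to the equilateral triangle nearest to it in the least squares sense. We ask what repeated Napoleon transformations do to a $d$-simplex, when a new vertex is raised over each facet to the height at which a regular simplex with that facet area has its center. We prove that the rescaled iterates always converge to a regular simplex, at the geometric rate $(d-2)/(2d)$ when $d\ge3$. The proof also gives the global convergence of a tetrahedron transformation used in mesh smoothing. The limit is nearly optimal, and it becomes exactly optimal if the heights are taken proportional to the facet areas. For $d\ge 3$, however, no smooth construction that commutes with similarities and treats each facet separately always converges to the nearest regular simplex, or always yields a regular simplex in one step.
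\end{abstract}

\section{Introduction.}

Napoleon's theorem says that the centers of the equilateral triangles built outward on the sides of a triangle are the vertices of an equilateral triangle \cite{coxeter}. Arslan and Koditschek \cite{arslan} found that a second application of this construction gives the equilateral triangle with the least sum of squared distances to the original vertices. One cannot build a regular tetrahedron on a scalene face, but the construction uses only the centers, and these make sense in any dimension. Over the centroid of each facet of a simplex, raise a point outward by the inradius of a regular simplex with the same facet area. We call the resulting simplex \emph{the Napoleon simplex} of the original one. Does repeating this construction still find the nearest regular simplex?

Related constructions have been studied for other purposes. Martini and Weissbach \cite{martini} and Hajja, Martini and Spirova \cite{hajja} extend the Torricelli configuration to simplices by means of spheres and isogonal points. Le \cite{le} regards Napoleon's construction as one that commutes with similarities and regularizes in a single step, and asks for analogues in higher dimensions. Closest to our setting is \emph{the geometric element transformation method} (GETMe) of Vartziotis, Wipper and Schwald \cite{getme}. It moves each vertex of a tetrahedron along the normal of the opposite face, by a fixed multiple of the square root of that face's area, and its regularizing effect was observed numerically. Vartziotis and Himpel \cite{himpel} analyze the gradient flow of a variant whose displacements are proportional to the areas, and expect other normalizations to behave in the same way. Vartziotis and Bohnet \cite{bohnet} obtain a local attractor for a different tetrahedron transformation. We know of no earlier proof of global convergence for the iteration of \cite{getme}, nor of a comparison between its limit and the nearest regular simplex.

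Given a simplex with vertices $x_1,\dots,x_{d+1}\in\R^d$, its \emph{nearest regular simplex} is the solution of
\begin{equation}\label{eq.opt}
\begin{split}
\text{minimize}&\quad \sum_{i=1}^{d+1}\norm{x_i-y_i}^2\\
\text{subject to}&\quad \norm{y_i-y_j}=\norm{y_1-y_2}\quad\text{for all } i\neq j,
\end{split}
\end{equation}
where $y_1,\dots,y_{d+1}\in\R^d$. We first prove that Napoleon's theorem survives in the limit: the rescaled Napoleon iterates of every simplex converge to a regular simplex (Theorem~\ref{thm.conv}). This holds more generally when the heights are proportional to a power $\alpha\in[0,1]$ of the facet areas, however large the constant of proportionality. The limit, suitably placed and scaled, solves \eqref{eq.opt} up to an error of higher order. For $d\ge3$ it is an exact solution for all simplices precisely when $\alpha=1$ (Theorem~\ref{thm.opt}). Yet a height that depends only on its own facet needs $\alpha=1/(d-1)$, and the two exponents agree only in the plane. Our last result shows that this conflict cannot be removed by any other smooth rule for placing the new vertices (Theorem~\ref{thm.local}).

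\section{Napoleon Transformations of Simplices.}

Throughout, $d\geq 2$, and a \emph{simplex} is an ordered tuple $\bx=(x_1,\dots,x_{d+1})$ of affinely independent points of $\R^d$. It has centroid $c(\bx)$ and volume $V$. The facet opposite $x_i$ has centroid $c_i$, area (that is, $(d-1)$-volume) $A_i$ and \emph{inward} unit normal $n_i$, and the altitude from $x_i$ has length $H_i=dV/A_i$. Homotheties are maps $y\mapsto\lambda y+y_0$ with $\lambda\ne0$ of either sign.

Fix a regular simplex $(v_1,\dots,v_{d+1})$ with centroid $0$ and edge length $\sqrt2$, so that\footnote{Here $I$ is the identity matrix and $\delta_{ij}$ the Kronecker delta. Tuples carry the Euclidean norm and matrices the Frobenius norm. We write $P\preceq Q$ if $Q-P$ is positive semidefinite.}
\[
v_i\cdot v_j=\delta_{ij}-\frac1{d+1},\qquad \sum_i v_iv_i\T=I.
\]
Every simplex can be written as $x_i=c(\bx)+Xv_i$ for a unique invertible $X$, which we call \emph{the matrix} of $\bx$. Then $\sum_i\norm{x_i-c(\bx)}^2=\norm X^2$, and $\bx$ is regular if and only if $X$ is a multiple of an orthogonal matrix. The \emph{normalization} $[\bx]$ is the simplex with centroid $0$ and matrix $X/\norm X$. The gradients of the barycentric coordinates are $g_i=X\mT v_i=n_i/H_i$. For every point $o$ they satisfy
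\begin{equation}\label{eq.bary}
\sum_i g_i=0,\qquad g_i\cdot(x_j-x_k)=\delta_{ij}-\delta_{ik},\qquad \sum_i g_i(x_i-o)\T=I .
\end{equation}

In these coordinates \eqref{eq.opt} is the orthogonal Procrustes problem \cite{schonemann}, whose solution we recall.

\begin{lemma}\label{lem.procrustes}
Let $X=U\Sigma$ be the polar decomposition, with $U$ orthogonal and $\Sigma$ symmetric positive definite. Then \eqref{eq.opt} has a unique solution $\bx^*$, with centroid $c(\bx)$ and matrix $(\tr\Sigma/d)\,U$.
\end{lemma}
\begin{proof}
A feasible $\by$ has the form $y_i=c(\by)+sQv_i$ with $s\ge0$ and $Q$ orthogonal. Its cost is $(d+1)\norm{c(\bx)-c(\by)}^2+\norm X^2-2s\tr(Q\T X)+ds^2$. Now $\tr(Q\T X)\le\tr\Sigma$, with equality only for $Q=U$, and it remains to minimize over $s$.
\end{proof}

Let $\rho(A)$ be the inradius of a regular $d$-simplex with facet area $A$, a constant multiple of $A^{1/(d-1)}$. Let $\bar A$ be the arithmetic mean of the $A_i$. For an exponent $\alpha\in[0,1]$ and a factor $\eta>0$, we define \emph{the Napoleon transformation} $\bz=\N_{\alpha,\eta}(\bx)$ by
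\begin{equation}\label{eq.napoleon}
z_i=c_i-h_in_i,\qquad h_i=\eta\,\rho(\bar A)\,(A_i/\bar A)^{\alpha}.
\end{equation}
The \emph{classical case} is $\alpha=1/(d-1)$ and $\eta=1$. Here $h_i=\rho(A_i)$ and $\bz$ is the Napoleon simplex of the introduction. For $d=2$ it is the outer Napoleon triangle. From now on we fix $\alpha$ and $\eta$, and write $\N=\N_{\alpha,\eta}$.

It is easier to move the vertices than to build on the facets. Define $\bx'=\Phi(\bx)$ by $x_i'=x_i+dh_in_i$, and let primes mark the quantities belonging to $\bx'$.

\begin{lemma}\label{lem.stretch}
The tuple $\N(\bx)$ is the image of $\Phi(\bx)$ under a homothety of ratio $-1/d$, and both are simplices. With $\omega_i=dh_iH_i$, the matrix of $\Phi(\bx)$ is
\begin{equation}\label{eq.step}
X'=MX=X+X\mT\sum_i\omega_iv_iv_i\T,\qquad\text{where}\quad M=I+\sum_i\omega_ig_ig_i\T .
\end{equation}
\end{lemma}
\begin{proof}
Since $dc_i=(d+1)c(\bx)-x_i$, we have $dz_i=(d+1)c(\bx)-x_i'$. Next, $x_i'=x_i+\omega_ig_i$, so \eqref{eq.bary} gives $x_j'-x_k'=M(x_j-x_k)$. Finally, $M$ is positive definite and $g_i\T X=v_i\T$.
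\end{proof}

Both transformations commute with similarities. Hence
\begin{equation}\label{eq.sign}
(-1)^k[\N^k(\bx)]=[\Phi^k(\bx)]\qquad\text{for all }k\ge0 .
\end{equation}

\begin{remark}\label{rem.known}
For $d=3$ and $\alpha=1/2$, the map $\Phi$ is the GETMe transformation of \cite{getme} (see also \cite[Section 2]{himpel}), with $\eta$ proportional to its step size. For $\alpha=1$ the $\omega_i$ have a common value $\omega$, and $X'=X+\omega X\mT$. Up to a scalar this is a scaled Newton step for the polar decomposition, a method whose convergence is well known \cite{higham}. The difficulty for $\alpha<1$ is that \eqref{eq.step} changes the singular vectors as well as the singular values.
\end{remark}

\section{Convergence of Napoleon Iterations.}

Our main tool is a measure of irregularity that no Napoleon transformation of exponent $\alpha$ can increase. Let $p=1+\alpha\in[1,2]$, let $q\in[2,\infty]$ satisfy $1/p+1/q=1$, and set
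\[
R=\min_{o\in\R^d}\Big(\sum_i\norm{x_i-o}^q\Big)^{1/q},\qquad r=\Big(\sum_iH_i^{-p}\Big)^{-1/p},\qquad\kappa=\frac Rr,
\]
with a maximum in place of the $q$-norm if $q=\infty$. For $\alpha=0$, $R$ is the radius of the smallest ball containing $\bx$ and $r$ is the inradius. The ratio $\kappa$ is continuous and invariant under similarities. We also set
\[
\pi_i=(r/H_i)^p,\qquad P=\sum_i\pi_in_in_i\T .
\]
The $\pi_i$ sum to $1$, so $P$ is positive definite with trace $1$. The equation $P=I/d$ is an isotropy condition of the kind introduced by Petty \cite{petty} and Lewis \cite{lewis}, and we need the following fact about it.

\begin{lemma}\label{lem.isotropic}
If $P=I/d$, then $\bx$ is regular.
\end{lemma}
\begin{proof}
Put $\tau_i=d\pi_iH_i^2$, so that $\sum_i\tau_ig_ig_i\T=I$. Applying this matrix to an edge gives
\begin{equation}\label{eq.edge}
x_j-x_k=\tau_jg_j-\tau_kg_k .
\end{equation}
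The inner product of \eqref{eq.edge} with $g_j+g_k$ reads $d(\pi_j-\pi_k)=(\tau_k-\tau_j)\,g_j\cdot g_k$. If $H_j<H_k$, then $\pi_j>\pi_k$ and, because $p\le2$, $\tau_j\le\tau_k$. Thus $g_j\cdot g_k>0$.

Suppose that the altitudes are not all equal. Then the sum of the $g_j$ belonging to the shortest altitudes has positive inner product with the sum of the others. This contradicts $\sum_ig_i=0$. So all the $\tau_i$ are equal, and \eqref{eq.edge} shows that $\norm{x_j-x_k}^2=\tau_j+\tau_k$ is the same for every edge.
\end{proof}

\begin{lemma}\label{lem.monotone}
For every simplex, $\kappa(\Phi(\bx))\le\kappa(\bx)$. The inequality is strict unless $\bx$ is regular.
\end{lemma}
\begin{proof}
The heights are proportional to $H_i^{-\alpha}$, so $dh_i=t\,(r/H_i)^\alpha$ for some $t>0$. We show that
\begin{equation}\label{eq.radii}
R'\le R+t\qquad\text{and}\qquad r'\ge \frac rR\,(R+t).
\end{equation}
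The vector of displacement lengths $dh_i=t\pi_i^{1/q}$ has $q$-norm $t$. The first bound is therefore the triangle inequality.

For the second, we begin by estimating $\tr P^{-1}$. Let $o$ attain the minimum that defines $R$, and let $e\ne0$ be a vector. By \eqref{eq.bary} and the Cauchy--Schwarz inequality,
\[
e\T P^{-1}e=\sum_i\frac{(x_i-o)\cdot e}{H_i}\;\big(n_i\cdot P^{-1}e\big)\le\Big(\sum_i\frac{((x_i-o)\cdot e)^2}{\pi_iH_i^2}\Big)^{1/2}\big(e\T P^{-1}e\big)^{1/2}.
\]
Cancel the last factor, square, and sum over an orthonormal basis. Since $H_i=r\pi_i^{-1/p}$ and $(2/p-1)+2/q=1$, H\"older's inequality yields
\begin{equation}\label{eq.trace}
\tr P^{-1}\le\frac1{r^2}\sum_i\pi_i^{2/p-1}\norm{x_i-o}^2\le\frac{R^2}{r^2}=\kappa^2 .
\end{equation}

Now put $\theta=t/r$. The matrix in \eqref{eq.step} is $M=I+\theta P$, and $g_i'=M^{-1}g_i$. Hence $H_i/H_i'=\norm{M^{-1}n_i}$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $P$. As $p\le2$, the power mean inequality gives
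\[
\Big(\frac r{r'}\Big)^2=\Big(\sum_i\pi_i\norm{M^{-1}n_i}^p\Big)^{2/p}\le\tr(PM^{-2})=\sum_k\lambda_kf(\lambda_k^{-2}),
\]
where $f(y)=y/(\sqrt y+\theta)^2$. The derivative of $f$ is $\theta/(\sqrt y+\theta)^3$, so $f$ is increasing and strictly concave. The $\lambda_k$ sum to $1$. By Jensen's inequality and \eqref{eq.trace},
\[
\sum_k\lambda_kf(\lambda_k^{-2})\le f(\tr P^{-1})\le f(\kappa^2)=\Big(\frac R{R+t}\Big)^2 .
\]
This proves \eqref{eq.radii}. Jensen's inequality is strict unless $P=I/d$, and in that case Lemma~\ref{lem.isotropic} applies.
\end{proof}

The next two lemmas control the speed of the iteration, far from the regular simplices and near them. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $X$, and let $\chi=\sigma_1/\sigma_d$ be \emph{the aspect ratio} of $\bx$. Since $\sum_iH_i^{-2}=\norm{X^{-1}}^2$, the equivalence of norms gives\footnote{The letter $C$ denotes positive constants that may change from line to line. They depend only on $d,\alpha,\eta$ and the rate $\vartheta$ chosen below, as do the constants implied by $O(\cdot)$. We write $f\asymp g$ if $g/C\le f\le Cg$.} $R\asymp\sigma_1$ and $r\asymp\min_iH_i\asymp\sigma_d$. In particular $\kappa\asymp\chi$.

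\begin{lemma}\label{lem.far}
For every simplex, $\chi'\le C\chi^{1-1/(2d-2)}$.
\end{lemma}
\begin{proof}
Let $H_j$ be the shortest altitude. Then $A_j$ is the largest area and $h_j$ the largest height. Also $\omega_j$ is the smallest of the $\omega_i$, which are proportional to $H_i^{1-\alpha}$. We have $\bar A\asymp A_j\asymp\sigma_1\cdots\sigma_{d-1}$, and so
\[
\sigma_d\,\chi^{1/(d-1)}/C\le h_j\le C\sigma_1 .
\]
From $X'-X=\sum_idh_in_iv_i\T$ we get $\sigma_1'\le C\sigma_1$. On the other hand, $\omega_jX\mT X^{-1}\preceq M-I$, and $(y-1)/y^2\le1/4$ for all $y>0$. Therefore
\[
(X')\mT(X')^{-1}=M^{-1}X\mT X^{-1}M^{-1}\preceq\frac{(M-I)M^{-2}}{\omega_j}\preceq\frac I{4\omega_j}.
\]
Hence $\sigma_d'\ge2\sqrt{dh_jH_j}\ge\sigma_d\,\chi^{1/(2d-2)}/C$.
\end{proof}

Write the polar decomposition as $X=sU(I+S)$, with $s>0$ and $S$ symmetric of trace zero. The matrix $S$ is invariant under similarities and vanishes exactly when $\bx$ is regular. The numbers
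\begin{equation}\label{eq.mu}
\mu_0=\frac{1-\eta}{1+\eta},\qquad\mu_1=\mu_0+\frac{\eta(1-\alpha)}{1+\eta}\cdot\frac{d-1}d
\end{equation}
lie in $(-1,1)$. Fix any $\vartheta\in(0,1)$ with $\vartheta\ge\max(|\mu_0|,|\mu_1|)$.

\begin{lemma}\label{lem.near}
If $\norm S$ is sufficiently small, then
\[
\norm{S'}\le\vartheta\norm S+C\norm S^2\qquad\text{and}\qquad\norm{U'-U}\le C\norm S^2 .
\]
\end{lemma}
\begin{proof}
After a similarity we may take $X=I+S$. At $S=0$ we have $H_i^2=(d+1)/d$ and $h_i=\eta H_i/(d+1)$, so $\omega_i=\eta$. Put $s_i=v_i\T Sv_i/\norm{v_i}^2$, and note that $\sum_is_i=0$. To first order in $S$, the volume is unchanged, $H_i=1/\norm{X^{-1}v_i}$ is multiplied by $1+s_i$, $A_i$ is multiplied by $1-s_i$, and $\bar A$ is unchanged. Thus $\omega_i=\eta(1+(1-\alpha)s_i)+O(\norm S^2)$, and \eqref{eq.step} becomes
\[
X'=(1+\eta)I+(1-\eta)S+\eta(1-\alpha)L(S)+O(\norm S^2),\qquad L(S)=\sum_is_iv_iv_i\T .
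\]
The map $L$ is self-adjoint on the symmetric matrices of trace zero. Moreover
\[
\frac{v_j\T L(S)v_j}{\norm{v_j}^2}=\frac{d+1}d\cdot\frac{d^2s_j+\sum_{i\ne j}s_i}{(d+1)^2}=\frac{d-1}d\,s_j ,
\]
so $L^2=\frac{d-1}dL$, and the eigenvalues of $L$ lie in $\{0,\frac{d-1}d\}$. It follows that $X'=(1+\eta)(I+Z)+O(\norm S^2)$, where $Z$ is symmetric of trace zero and $\norm Z\le\vartheta\norm S$. The polar decomposition is smooth near $I$, so $U'=I+O(\norm S^2)$ and $S'=Z+O(\norm S^2)$.
\end{proof}

\begin{theorem}\label{thm.conv}
Let $d\ge2$, $0\le\alpha\le1$ and $\eta>0$. For every simplex $\bx$ there is a regular simplex $\bx^\infty$ such that
\begin{equation}\label{eq.rate}
\norm{(-1)^k[\N^k(\bx)]-\bx^\infty}\le C\,(1+\log\chi(\bx))^{C}\,\vartheta^k\qquad\text{for all }k\ge0 .
\end{equation}
In the classical case with $d\ge3$ one may take $\vartheta=(d-2)/(2d)$.
\end{theorem}
\begin{proof}
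We first treat nearly regular simplices, and then bound the time that any simplex needs to become nearly regular. By \eqref{eq.sign} we may work with $\Phi^k(\bx)$, whose data we mark with the subscript $k$.

Choose $\varepsilon>0$ so that Lemma~\ref{lem.near} applies for $\norm S\le\varepsilon$ and its constant satisfies $\vartheta+C\varepsilon<1$. If $\norm{S_0}\le\varepsilon$, then $\norm{S_k}\le(\vartheta+C\varepsilon)^k\norm{S_0}$ by induction. Using the lemma once more,
\[
\norm{S_k}\le\vartheta^k\norm{S_0}\prod_{j<k}\big(1+C\norm{S_j}/\vartheta\big)\le C\vartheta^k\norm{S_0}.
\]
Summing the bounds on $\norm{U_{j+1}-U_j}$ shows that $U_k$ tends to an orthogonal matrix $U_\infty$, with
\begin{equation}\label{eq.turn}
\norm{U_k-U_\infty}\le C\vartheta^{2k}\norm{S_0}^2 .
\end{equation}
So $[\Phi^k(\bx)]$ is within $C\vartheta^k$ of the regular simplex $\bx^\infty$ with centroid $0$ and matrix $U_\infty/\sqrt d$.

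For arbitrary $\bx$, Lemma~\ref{lem.far} gives $\log\chi_k\le(1-\frac1{2d-2})^k\log\chi_0+C$. After at most $1+C\log(1+\log\chi_0)$ steps we therefore have $\kappa\le\bar\kappa$, for a constant $\bar\kappa$. By Lemma~\ref{lem.monotone} this inequality persists. The normalized simplices with $\kappa\le\bar\kappa$ and $\norm S\ge\varepsilon$ form a compact set, because $\kappa\asymp\chi$. On that set the continuous function $\kappa-\kappa\circ\Phi$ is positive, hence bounded below by a positive constant. A bounded number of further steps thus brings us to $\norm S<\varepsilon$.

This happens at some step $k_1\le C+C\log(1+\log\chi_0)$. For $k\ge k_1$ the error is at most $C\vartheta^{k-k_1}$ by the first part. The same bound holds for $k<k_1$, since the error never exceeds $2$. This is \eqref{eq.rate}. In the classical case, \eqref{eq.mu} gives $\mu_0=0$ and $\mu_1=(d-2)/(2d)$.
\end{proof}

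Thus the Napoleon iterates of a tetrahedron approach a regular one at the rate $6^{-k}$, after a delay that is only doubly logarithmic in the aspect ratio. By Remark~\ref{rem.known}, the GETMe transformation regularizes every tetrahedron, for every positive step size.

\section{Optimality of Napoleon Iterations.}

To compare $\bx^\infty$ with $\bx^*$, we need to know when a single step turns the nearest regular simplex. For simplices with a half-turn symmetry this can be decided by a computation in a plane.

Let $d\ge3$. Let $a,b$ range over a small open interval $J$ about $1/2$, and $m$ over a small open interval about $0$. Let $\bx(a,b,m)$ be a simplex whose edge lengths $\ell_{ij}$ satisfy
\begin{equation}\label{eq.test}
\ell_{12}=2a,\quad\ell_{34}=2b,\quad\ell_{13}^2=\ell_{24}^2=1-2m,\quad\ell_{14}^2=\ell_{23}^2=1+2m,
\end{equation}
with all other lengths equal to $1$. It exists because these lengths are close to those of a regular simplex. Up to congruence, the ordered facet $(x_1,x_2,x_3,x_5,\dots)$ opposite $x_4$ depends only on $a$ and $m$, and we call it $F(a,m)$. The facet $(x_3,x_4,x_1,x_5,\dots)$ opposite $x_2$ is then $F(b,m)$.

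The permutation $(12)(34)$ preserves the lengths, so it is induced by an isometry $\iota$. Let $o_{12}$ and $o_{34}$ be the midpoints of $x_1x_2$ and $x_3x_4$. Then $\iota$ fixes the $(d-2)$-simplex $(o_{12},o_{34},x_5,\dots,x_{d+1})$ pointwise and reverses the vectors
\[
u=\tfrac12(x_1-x_2),\qquad w=\tfrac12(x_3-x_4).
\]
These span the plane $\Pi$ orthogonal to the fixed simplex, and $u\cdot w=m$. Put the origin at $o_{12}$, and identify $\Pi$ with $\mathbb C$ so that
\[
\bar uw=m+\ii\Delta,\qquad\Delta=\Delta(a,b)=\sqrt{a^2b^2-m^2}.
\]

Write $t_a=\frac12-a^2$. Comparing edge lengths shows that the fixed simplex is congruent to the one whose vertices lie on the coordinate axes of $\R^{d-1}$ at squared distances $t_a,t_b,\frac12,\dots,\frac12$ from the origin. The volume $V$ is a constant multiple of $\Delta$ times the volume of that simplex. Hence
\begin{equation}\label{eq.W}
W=W(a,b):=\frac{dV}{2\Delta}=C_d\sqrt{t_a+t_b+2(d-3)t_at_b},
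\end{equation}
where $C_d>0$ depends only on $d$.

\begin{lemma}\label{lem.test}
Let $\bx=\bx(a,b,m)$, and let $\bz$ be a simplex whose vertices $\iota$ also permutes by $(12)(34)$. Write
\[
z_4=\sum_{j\ne4}\beta_jx_j-hn_4,\qquad z_2=\sum_{j\ne2}\tilde\beta_jx_j-\tilde hn_2,\qquad\sum_j\beta_j=\sum_j\tilde\beta_j=1 .
\]
Set $(\xi,\zeta,\psi)=(\beta_1-\beta_2,\,\beta_3,\,h/A_4)$ and $(\tilde\xi,\tilde\zeta,\tilde\psi)=(\tilde\beta_3-\tilde\beta_4,\,\tilde\beta_1,\,\tilde h/A_2)$. Then
\begin{equation}\label{eq.half}
u_z:=\tfrac12(z_2-z_1)=\tilde\xi w+\tilde\zeta u-\ii\tilde\psi Ww,\qquad
w_z:=\tfrac12(z_4-z_3)=\xi u+\zeta w+\ii\psi Wu .
\end{equation}
If $\bz^*$ is homothetic to $\bx^*$, then
\begin{equation}\label{eq.aligned}
mW(\psi-\tilde\psi)-\Delta(\xi-\tilde\xi)=(m\zeta+a^2\xi)-(m\tilde\zeta+b^2\tilde\xi).
\end{equation}
\end{lemma}
\begin{proof}
The orthogonal projections of $x_1,\dots,x_4$ onto $\Pi$ are $u,-u,w,-w$, and the other vertices project to $0$. Since $g_4\cdot u=0$ and $g_4\cdot w=-\frac12$, the vector $g_4$ projects to $-\ii u/(2\Delta)$. So $n_4=(dV/A_4)g_4$ projects to $-\ii Wu/A_4$. Likewise $n_2$ projects to $\ii Ww/A_2$. By symmetry $u_z$ and $w_z$ are the projections of $z_2$ and $z_4$, which gives \eqref{eq.half}.

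By uniqueness, $\bx^*$ has the same symmetry as $\bx$. Its half-edges $u^*,w^*\in\Pi$ come from opposite edges of a regular tetrahedron, so $w^*=\pm\ii u^*$. The components in $\Pi$ contribute
\[
2|u|^2+2|w|^2+4|u^*|^2-4\operatorname{Re}\big(\overline{u^*}\,(u\mp\ii w)\big)
\]
to the cost. Applying an orthogonal map of $\Pi$ to $\bx^*$ preserves regularity and the rest of the cost, and can change the sign and the argument of $u^*$ at will. Now $|u\mp\ii w|^2=|u|^2+|w|^2\pm2\operatorname{Im}(\bar uw)$. Optimality therefore forces the sign to be that of $\operatorname{Im}(\bar uw)$, and $u^*$ to be a positive multiple of $u\mp\ii w$. For $\bx$ the upper sign holds.

The same argument applies to $\bz$. If $\bz^*$ is homothetic to $\bx^*$, the upper sign holds for $\bz$ too, and $u_z-\ii w_z$ is a real multiple of $u-\ii w$. By \eqref{eq.half},
\begin{align*}
(u_z-\ii w_z)\,\overline{(u-\ii w)}&=(\tilde\zeta+\psi W-\ii\xi)(a^2+\Delta+\ii m)\\
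&\qquad+(\zeta+\tilde\psi W+\ii\tilde\xi)(b^2+\Delta-\ii m).
\end{align*}
The vanishing of the imaginary part is \eqref{eq.aligned}.
\end{proof}

We also use a consequence of symmetry. Let $f$ be a $C^1$ function of the edge lengths of a facet that is invariant under relabeling and homogeneous of degree $\nu$. At the regular facet its $d(d-1)/2$ partial derivatives are equal, so Euler's identity gives
\begin{equation}\label{eq.euler}
\frac{\partial}{\partial a}f(F(a,0))\Big|_{a=1/2}=\frac{4\nu}{d(d-1)}\,f(F(\tfrac12,0)).
\end{equation}

Normalization has discarded position and size. To restore them, let $\bx^\circ$ be the tuple $x_i^\circ=c(\bx)+\lambda x_i^\infty$, with $\lambda\in\R$ chosen to minimize $\norm{\bx-\bx^\circ}$.

\begin{theorem}\label{thm.opt}
Let $d\ge2$, $0\le\alpha\le1$ and $\eta>0$. For every simplex $\bx$, with optimal cost $E=\norm{\bx-\bx^*}^2$,
\begin{equation}\label{eq.excess}
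E\le\norm{\bx-\bx^\circ}^2\le E+C\,\frac{E^2}{\norm X^2}.
\end{equation}
If $\alpha=1$, then $\bx^\circ=\bx^*$ for every $\bx$. If $d\ge3$ and $\alpha<1$, then $\bx^\circ\ne\bx^*$ for some $\bx$.
\end{theorem}
\begin{proof}
The lower bound in \eqref{eq.excess} holds because $\bx^\circ$ is feasible. For the upper bound we may take $X=I+S$, so that $E=\norm S^2$ and $\norm X^2=d+E$. If $\norm S\ge\varepsilon$, with $\varepsilon$ as in the proof of Theorem~\ref{thm.conv}, the trivial bound $\norm{\bx-\bx^\circ}\le\norm X$ suffices. Otherwise \eqref{eq.turn} gives $\norm{U_\infty-I}\le CE$. Since $X$ is symmetric,
\[
\tr(U_\infty\T X)=d-\tfrac12\tr\big((U_\infty-I)\T(U_\infty-I)X\big)=d+O(E^2).
\]
Hence $\norm{\bx-\bx^\circ}^2=\norm X^2-(\tr U_\infty\T X)^2/d=E+O(E^2)$.

If $\alpha=1$, then \eqref{eq.step} reads $X'=U(\Sigma+\omega\Sigma^{-1})$ with $\omega>0$. All iterates of $\Phi$ thus have the same orthogonal factor $U$, and $\bx^\circ=\bx^*$ by Lemma~\ref{lem.procrustes}.

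Finally, let $d\ge3$ and suppose that $\bx^\circ=\bx^*$ for all $\bx$. Since $\N(\bx)^\infty=-\bx^\infty$, the simplices $\N(\bx)^*$ and $\bx^*$ are always homothetic. Apply Lemma~\ref{lem.test} to $\bz=\N(\bx)$, for which $\xi=\tilde\xi=0$ and $\zeta=\tilde\zeta=1/d$. For $m\ne0$ it gives $h_4/A_4=h_2/A_2$, that is, $A_4^{\alpha-1}=A_2^{\alpha-1}$. By \eqref{eq.euler}, applied to the area, we can choose $a,b$ so that $A_4\ne A_2$ at $m=0$, and hence also for small $m\neq0$. So $\alpha=1$.
\end{proof}

\section{Facet-by-Facet Constructions.}

For $d\ge3$ the optimal heights depend on the other facets, through the number $\bar A$ in \eqref{eq.napoleon}. One might hope to avoid this by measuring a facet in some other way, or by building over its circumcenter or incenter. To cover all such choices, we call $\bz=T(\bx)$ a \emph{facet rule} if
\[
z_i=\sum_{j\ne i}\beta_j(F_i)\,x_j-h(F_i)\,n_i,\qquad\sum_{j\ne i}\beta_j(F_i)=1,
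\]
where $F_i$ is the facet opposite $x_i$. The weights $\beta_j$ and the height $h$ may have any sign. They are required to be $C^1$ functions of the edge lengths of the facet, homogeneous of degrees $0$ and $1$ respectively. Relabeling the facet must permute the weights accordingly and preserve the height. In other words, each facet together with its outer side determines one point, in a $C^1$ manner that commutes with similarities and ignores labels. The classical Napoleon transformation is a facet rule.

For a facet rule, \eqref{eq.aligned} becomes a functional equation in $a$ and $b$. The square roots in it leave very few solutions.

\begin{lemma}\label{lem.functional}
Let $K_1,\dots,K_n$ be positive functions on $J\times J$. Suppose that each $K_l(\cdot,b)^2$ is a rational function. Suppose also that it has a simple real zero at which every $K_{l'}(\cdot,b')^2$ with $(l',b')\ne(l,b)$ is finite and nonzero. If continuous functions $\varphi_0,\dots,\varphi_n$ satisfy
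\begin{equation}\label{eq.functional}
\varphi_0(a)-\varphi_0(b)+\sum_{l=1}^nK_l(a,b)\big(\varphi_l(a)-\varphi_l(b)\big)=0\qquad\text{for all }a,b\in J,
\end{equation}
then they are all constant.
\end{lemma}
\begin{proof}
We use a standard fact \cite[Chapter VI, \S8]{lang}. If no nonempty subfamily of $f_1,\dots,f_k$ has a product that is a square in a field of characteristic zero, then the $2^k$ products of subfamilies of $\sqrt{f_1},\dots,\sqrt{f_k}$ are linearly independent over that field. Because of the simple zeros, this applies over $\R(a)$ to any finite family of the functions $K_l(\cdot,b)$. They are analytic on $J$, so the independence holds on every subinterval.

Choose distinct $b_0,\dots,b_n\in J$. The equations \eqref{eq.functional} with $b=b_j$ form a linear system for $\varphi_0(a),\dots,\varphi_n(a)$, with rows $(1,K_1(a,b_j),\dots,K_n(a,b_j))$. Its determinant is a signed sum of distinct products of the above kind, so it is nonzero on some subinterval $J'$. By Cramer's rule, the restrictions of the $\varphi_l$ to $J'$ lie in the field generated over $\R(a)$ by the $K_l(\cdot,b_j)$.

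For any other $b\in J$, the functions $1,K_1(\cdot,b),\dots,K_n(\cdot,b)$ are linearly independent over this field. So \eqref{eq.functional} forces $\varphi_l(a)=\varphi_l(b)$ for all $a\in J'$ and all $l$. Each $\varphi_l$ is thus constant outside a finite set, and by continuity on all of $J$.
\end{proof}

\begin{theorem}\label{thm.local}
Let $d\ge3$. No facet rule $T$ has either of the following properties.
\begin{enumerate}
\item[(i)] For every simplex $\bx$, the tuple $T(\bx)$ is a regular simplex.
\item[(ii)] For every simplex $\bx$, the tuple $T(\bx)$ is a simplex, and suitable homothetic copies of $T^{2k}(\bx)$ converge to $\bx^*$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

For $d=2$ the outer Napoleon transformation has both properties, by Napoleon's theorem and by \cite{arslan}.

\begin{proof}
In each case we use Lemma~\ref{lem.functional} to determine the rule on the facets $F(a,0)$. We then show that it fails on $\bx(a,\frac12,0)$, all of whose facets are congruent to $F(a,0)$ or to the regular facet $F(\frac12,0)$.

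Let $\xi(a,m)$, $\zeta(a,m)$ and $\psi(a,m)$ be the values of $\beta_1-\beta_2$, $\beta_3$ and $h/\text{area}$ on $F(a,m)$. These are the quantities $\xi,\zeta,\psi$ of Lemma~\ref{lem.test} for $\bz=T(\bx)$. The quantities with tildes are the same functions evaluated at $(b,m)$. By symmetry $\xi(a,0)=0$ and $\zeta(\frac12,0)=1/d$. The function $h/\text{area}$ is homogeneous of degree $2-d$, so \eqref{eq.euler} gives
\begin{equation}\label{eq.psi}
\partial_a\psi(\tfrac12,0)=-\frac{4(d-2)}{d(d-1)}\,\psi(\tfrac12,0).
\end{equation}
As functions of $a$, the squares $W^2$ and (for $m\ne0$) $\Delta^2$ are even quadratic polynomials. Their positive zeros are, respectively,
\[
\Big(\frac12+\frac{t_b}{1+2(d-3)t_b}\Big)^{1/2}>\frac12\qquad\text{and}\qquad\frac{|m|}b<\frac12 ,
\]
and both are injective in $b$. Hence Lemma~\ref{lem.functional} applies to the pair $W,\Delta$ for each fixed small $m\ne0$. It also applies to the single function $W/(ab)$.

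Suppose that (i) holds. Take $m=0$, omit it from the notation, and choose coordinates in $\Pi$ with $u=a$ and $w=\ii b$. By \eqref{eq.half}, the real numbers
\[
u_z=\zeta(b)a+\psi(b)Wb\qquad\text{and}\qquad-\ii w_z=\zeta(a)b+\psi(a)Wa
\]
have the same nonzero absolute value. They agree when $a=b$, and so by continuity they agree on $J\times J$. That is,
\[
\frac{\zeta(a)}a-\frac{\zeta(b)}b+\frac W{ab}\big(a\psi(a)-b\psi(b)\big)=0 .
\]
By Lemma~\ref{lem.functional}, $\zeta(a)=2a/d$ and $a\psi(a)$ is constant. The latter gives $\partial_a\psi(\frac12)=-2\psi(\frac12)$. As $2(d-2)<d(d-1)$, comparison with \eqref{eq.psi} shows that $\psi(\frac12)=0$. So $\psi=0$ on $J$.

Now let $\bx=\bx(a,\frac12,0)$, and let $o$ be the centroid of $x_3,\dots,x_{d+1}$. The points $z_1,z_2$ are the centroids of their facets. Thus $\norm{z_1-z_2}=2a/d$, and their midpoint is $o_{12}+\frac{d-1}d(o-o_{12})$. The centroid of $z_3,\dots,z_{d+1}$ is $o_{12}+(d-2)\zeta(a)(o-o_{12})$. For $a$ near $\frac12$, the distance between these two points is
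\[
\frac{d-1-2(d-2)a}d\,\sqrt{\norm{o-x_1}^2-a^2},
\]
where $\norm{o-x_1}$ does not depend on $a$. This distance decreases with $a$, while $\norm{z_1-z_2}$ increases. In a regular simplex their ratio is fixed, so we have a contradiction.

Suppose instead that (ii) holds. Let $\by_k\to\bx^*$, with $\by_k$ homothetic to $T^{2k}(\bx)$. Then $T(\by_k)$ is homothetic to $T^{2k}(T(\bx))$ and tends to the simplex $T(\bx^*)$, which by symmetry is homothetic to $\bx^*$. Other homothetic copies of $T^{2k}(T(\bx))$ tend to $T(\bx)^*$. Both limits are nondegenerate, so they are homothetic. Thus $T(\bx)^*$ is homothetic to $\bx^*$ for every $\bx$, and \eqref{eq.aligned} holds for all $a,b,m$.

By Lemma~\ref{lem.functional}, for each small $m\ne0$ the functions $\psi$, $\xi/m$ and $\zeta+a^2\xi/m$ do not depend on $a$. Letting $m\to0$, we see that
\begin{equation}\label{eq.constant}
\psi(a,0),\qquad\gamma:=\partial_m\xi(a,0),\qquad\zeta(a,0)+\gamma a^2
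\end{equation}
do not depend on $a$. Since $d\ge3$, \eqref{eq.psi} now gives $\psi(a,0)=0$.

To find $\gamma$, differentiate the weights at the regular facet. By symmetry $\partial\beta_k/\partial(\ell_{ij}^2)$ has a common value $\delta$ for $k\notin\{i,j\}$. Since the weights sum to $1$, its value for $k\in\{i,j\}$ is $-(d-2)\delta/2$. With \eqref{eq.test}, this gives $\partial\zeta/\partial(a^2)=4\delta$ and $\gamma=2d\delta$ at $(a,m)=(\frac12,0)$. The last function in \eqref{eq.constant} is constant, so $4\delta+2d\delta=0$. Hence $\gamma=0$ and $\zeta(a,0)=1/d$.

The rule therefore assigns to every facet $F(a,0)$ its centroid. Consequently $T$ maps $\bx(a,\frac12,0)$ to a homothetic copy of itself, and so does every iterate of $T$. For $a\ne\frac12$ such copies cannot converge to a regular simplex, which contradicts (ii).
\end{proof}

We end with the setting of robot formations, which motivated \cite{arslan}. For $\alpha=1$, the map $\Phi$ tells each of $d+1$ robots to move along its altitude, by a distance computed from the facet spanned by the others and the single shared number $\bar A$. By Theorem~\ref{thm.opt}, these moves find the nearest regular formation up to size. By Theorem~\ref{thm.local}, outside the plane no facet rule can do the same without shared information.

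\end{document}
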